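\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{open}{Open Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\MS}{\textnormal{\textsc{Max-Sur-CSP}}}
\newcommand{\MC}{\textnormal{\textsc{Max-CSP}}}
\newcommand{\eapx}{e_{\mathrm{apx}}}
\newcommand{\evar}{e_{\mathrm{var}}}
\newcommand{\esize}{e_{\mathrm{size}}}
\newcommand{\Imp}{\mathrm{Imp}}

\begin{document}
\title{The Cost of Precision for Boolean Maximum Surjective Constraint Satisfaction Problems}
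\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bach and Zhou showed that a Boolean maximum surjective constraint satisfaction problem is APX-hard or has an approximation scheme. Their scheme is exponential in $1/\epsilon$. We ask which dependence on $\epsilon$ each template really needs. As in their work, instances are relational structures, so constraints are unweighted and cannot be repeated. Assume that there is no $\delta>0$ for which 3-SAT with $N$ clauses can be solved in randomized time $2^{O(N^{1-\delta})}$. For every Boolean template with a scheme, we determine the least $\alpha$ such that time $2^{O(\epsilon^{-\alpha})}$ times a polynomial suffices. The values that occur are exactly $0$, $\frac34,\frac45,\frac56,\dots$ and $1$. Under the same assumption, the exponents for solving these problems exactly, in terms of the instance size, are $0$, $\frac37,\frac49,\frac5{11},\dots$, $\frac12$ and $1$. The algorithms are deterministic and need no assumption. We also give a Boolean template for which the ratio $\frac12$ is achievable in polynomial time without surjectivity and NP-hard with it.
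\end{abstract}

\section{Introduction}

Fix a finite relational structure $\cB$, called the template. In the problem \MC$(\cB)$ we assign elements of $\cB$ to the variables of an instance $\cA$ so as to satisfy as many constraints as possible. In \MS$(\cB)$ the assignment must also use every element of $\cB$. On the Boolean domain, this small change produces the global minimum cut problem and the minimum distance problem for linear codes.

Bach and Zhou \cite{BZ} proved that surjectivity costs at most an arbitrarily small $\epsilon$ in the approximation ratio. They deduced that every Boolean \MS{} is APX-hard or has a polynomial-time approximation scheme (PTAS). Uppman \cite{Upp} determined which of these problems can be solved exactly in polynomial time. His classification was extended to valued constraints by Fulla, Uppman and \v{Z}ivn\'y \cite{FUZ}, and in part to larger domains by Matl and \v{Z}ivn\'y \cite{MZ}. The schemes of \cite{BZ,FUZ} use exhaustive search on instances with $O(1/\epsilon)$ variables, and so spend time $2^{O(1/\epsilon)}$. We know of no earlier improvement for an NP-hard Boolean template.

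This article asks \emph{how much time the precision $\epsilon$ must cost, template by template}. One might expect exhaustive search to be essentially optimal whenever the problem is NP-hard. But suppose, for example, that we are given a set of equations $x+y+z=0$ over $\F_2$ in $n$ variables, and want a non-constant assignment that satisfies as many of them as possible. We solve this problem exactly in time $2^{O(n^{3/4})}$, and within a factor $1-\epsilon$ in time $2^{O(\epsilon^{-3/4})}$ times a polynomial.

Our main result, Theorem~\ref{main}, determines the best exponent of $1/\epsilon$ for all Boolean templates with a PTAS, assuming that 3-SAT with $N$ clauses needs randomized time $2^{N^{1-o(1)}}$. The exponent $\frac34$ is optimal, and it begins an infinite sequence $\frac r{r+1}$, $r\ge3$. The only other values are $0$ and $1$. The same theorem gives the exponents of exact optimization, in the number of variables and in the instance size. The infinite sequence depends on the convention of \cite{BZ} that the constraints form a set. If repetitions are allowed it collapses, and we give the classification for that case too.

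The closest precedent for our main algorithm is the study of minimum cuts in \emph{simple} graphs by Kawarabayashi and Thorup \cite{KT}, extended to hypergraphs by Beideman et al.\ \cite{BCMN}. There the absence of parallel edges allows a highly connected instance to be shrunk, which improves a polynomial running time. We prove a shrinking statement for parity constraints by a potential argument, and here the gain is in the exponent. For the matching lower bound we adapt the reduction of Dumer, Micciancio and Sudan \cite{DMS} to the minimum distance problem. The fine-grained versions of that reduction in \cite{SV,AGMZ} control the dimension of the code, whereas we need its whole description to have nearly linear size.

Section~2 defines the exponents and the classes of templates. Section~3 contains two simple upper bounds. The lower bounds are in Section~4 and the main algorithm is in Section~5. Section~6 combines them into the classification. It also answers a question of \cite{BZ} by giving an approximation threshold below $1$ that is NP-hard to attain surjectively. Section~7 lists open problems.

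\section{Preliminaries}

All templates have domain $\{0,1\}=\F_2$. A template $\cB$ has $\tau$ relations, each of arity at most $\rho$. We assume that none is empty, since constraints that can never hold may be discarded. Constants in $O$-notation may depend on $\cB$, and $\tO$ hides polylogarithmic factors.

An instance is a structure $\cA$ with the same signature as $\cB$. Its domain $A$ consists of $n\ge2$ \emph{variables}, the tuples in its relations are its $m$ \emph{constraints}, and $|\cA|=n+m$. A variable may occur several times in a constraint, but a constraint cannot occur twice, so $m\le\tau n^\rho$. The \emph{cost} of an assignment is the number of constraints it violates. Let $k(\cA)$ be the least cost of a surjective, that is, non-constant, assignment. A surjective assignment is \emph{$(1-\epsilon)$-approximate} if it satisfies at least $(1-\epsilon)(m-k(\cA))$ constraints.

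\begin{definition}
Consider randomized algorithms for \MS$(\cB)$ that succeed with probability at least $2/3$. Each of the following numbers is the infimum of the $\alpha>0$ for which the stated task is possible:
\begin{itemize}
\item $\eapx(\cB)$: given $\cA$ and $\epsilon\in(0,1)$, find a $(1-\epsilon)$-approximate solution in time $2^{O(\epsilon^{-\alpha})}|\cA|^{O(1)}$;
\item $\evar(\cB)$: find an optimal solution in time $2^{O(n^{\alpha})}|\cA|^{O(1)}$;
\item $\esize(\cB)$: find an optimal solution in time $2^{O(|\cA|^{\alpha})}$;
\item $\kappa$: decide 3-SAT with $N$ clauses, with bounded error, in time $2^{O(N^\alpha)}$.
\end{itemize}
\end{definition}

Clearly $\kappa\le1$. We state our lower bounds in terms of $\kappa$, and they are tight if $\kappa=1$. This assumption is a randomized, clause-counting form of the hypothesis known as Weak ETH or Almost-ETH. We do not use the Exponential Time Hypothesis itself, whose refutation was announced in 2026 (see \cite{SH,Wit}).

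\begin{definition}
A relation is \emph{0-valid} (\emph{1-valid}) if it contains the all-zero (all-one) tuple. It is \emph{2-monotone} if its cost function, equal to $0$ on the relation and to $1$ elsewhere, is submodular.\footnote{This is equivalent to the definition by formulas used in \cite{BZ}; see \cite{CCJK}.} A template has one of these properties, or is closed under an operation, if this holds for all its relations. A template is
\begin{itemize}
\item \emph{easy} if it is 2-monotone, or closed under $x\wedge\neg y$, or closed under $x\vee\neg y$;
\item \emph{Schaefer} if it is closed under $\wedge$, under $\vee$, under majority, or under $x+y+z$.
\end{itemize}
\end{definition}

We use three known facts. If $\cB$ is easy, then \MS$(\cB)$ is solvable in polynomial time, even with weights (\cite{Upp} and \cite[Theorem 21]{FUZ}). If $\cB$ is not 0-valid, not 1-valid and not 2-monotone, then the problem is APX-hard \cite[Section 6.1]{BZ}. If $\cB$ is Schaefer, then in polynomial time we can extend a given partial assignment to one of cost $0$, or find that this is impossible \cite{Sch}. By the first two facts and the symmetry between $0$ and $1$, it suffices to study 0-valid templates that are not easy.

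\begin{definition}
A relation is \emph{linear} if it is a vector space over $\F_2$. It is \emph{flat} if it is defined by a possibly empty set of equations $x_i=0$ and $x_i=x_j$. It is a \emph{triangle} if it is obtained from $\{(x,y,z):x+y+z=0\}$ by repeating and permuting coordinates. A template is \emph{triangular of order $r$} if each of its relations is flat or a triangle, at least one is a triangle, and $r$ is the largest arity of its triangles.
\end{definition}

If the positions of a relation $R$ are divided into blocks $I_1,\dots,I_j$, some possibly empty, we write $R[v_1,\dots,v_j]$ for the constraint that has $v_i$ in every position of $I_i$.

\begin{example}\label{ex1}
For $r\ge3$, the $r$-ary relation $\{(x,\dots,x,y,z):x+y+z=0\}$ forms a triangular template of order $r$. A triangular template is 0-valid and Schaefer. It is not easy: a triangle is not 1-valid, and its tuples $[1,1,0]$ and $[0,1,1]$ violate both submodularity and closure under $x\wedge\neg y$.
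\end{example}

\begin{example}\label{ex2}
The template with the relations $x\to y$ and $\neg x\vee\neg y$ is 0-valid and Schaefer. It is neither easy nor triangular.
\end{example}

\begin{example}\label{ex3}
The relation $\{000,011,101,110,010\}$ from \cite{BZ} forms a 0-valid template that is neither easy nor Schaefer.
\end{example}

We write $\binom{D}{\le K}$ for the number of subsets of size at most $K$ of a $D$-element set.

\begin{lemma}\label{binom}
For $K\ge1$ and $0<\theta<1$, we have $\ln\binom{D}{\le K}\le K^{1-\theta}D^{\theta}/\theta$.
\end{lemma}

\begin{proof}
If $K\ge D$, use the bound $2^D$. Otherwise use the bound $(eD/K)^K$ and the inequality $1+\ln u\le u^\theta/\theta$.
\end{proof}

\section{0-valid Schaefer templates are subexponential}

This section first recalls the averaging argument behind the scheme of \cite{BZ}, in the form we need. We then observe that the same argument speeds up exact algorithms.

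\begin{proposition}\label{scheme}
Let $\cB$ be 0-valid. Every instance satisfies $k(\cA)\le\rho m/n$. An exact algorithm with running time $2^{O(n^\alpha)}|\cA|^{O(1)}$ yields a scheme with running time $2^{O(\epsilon^{-\alpha})}|\cA|^{O(1)}$. In particular $\eapx(\cB)\le\evar(\cB)\le1$.
\end{proposition}

\begin{proof}
Some variable occurs in at most $\rho m/n$ constraints. Setting it to $1$ and all others to $0$ costs at most $\rho m/n$. If $n\ge\rho/\epsilon$, this assignment is $(1-\epsilon)$-approximate. Otherwise we run the exact algorithm.
\end{proof}

\begin{proposition}\label{sqrt}
If $\cB$ is 0-valid and Schaefer, then \MS$(\cB)$ can be solved in deterministic time $2^{O(\sqrt{|\cA|})}$.
\end{proposition}

\begin{proof}
Let $K=\rho^2m/n+2$. Enumerate all non-constant assignments to all sets $X$ of at most $K$ variables. Try to extend each of them so as to satisfy every constraint that has a variable outside $X$. Return the best extension found.

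Fix an optimal solution. Let $X$ consist of the variables of its violated constraints, together with one variable of each value. Then $|X|\le K$ by Proposition~\ref{scheme}. The restriction of the solution to $X$ has an extension as required, and every such extension is optimal. There are at most $\binom{2n}{\le K}$ trials, which is $2^{O(\sqrt{n+m})}$ by Lemma~\ref{binom} with $\theta=\frac12$.
\end{proof}

\section{Inapproximability in limited time}

In this section we give a reduction from 3-SAT for every 0-valid template that is not easy. The main difficulty is that a constraint cannot be enforced by repeating it, and every variable added for this purpose weakens the bound.

\begin{definition}
A template is \emph{$(a,b)$-hard} if a randomized polynomial-time algorithm maps each 3-CNF formula $\varphi$ with $N$ clauses to an instance $\cA$ and numbers $k_0$ and $g>0$ such that
\begin{enumerate}
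\item $n=\tO(N^a)$, $m/g=\tO(N^a)$ and $|\cA|=\tO(N^b)$;
\item if $\varphi$ is satisfiable, then $k(\cA)\le k_0$ with probability at least $1/2$;
\item if $\varphi$ is unsatisfiable, then always $k(\cA)\ge k_0+g$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{transfer}
If $\cB$ is $(a,b)$-hard, then $\eapx(\cB)\ge\kappa/a$ and $\esize(\cB)\ge\kappa/b$.
\end{lemma}

\begin{proof}
Take $\epsilon=\min\{1/2,\,g/(2m)\}$, so that $1/\epsilon=\tO(N^a)$. A $(1-\epsilon)$-approximate solution costs at most $k(\cA)+g/2$. Run a scheme or an exact algorithm, and accept $\varphi$ if it returns a surjective assignment of cost below $k_0+g$. Unsatisfiable formulas are never accepted. Satisfiable ones are accepted with probability at least $1/3$, which can be amplified. A scheme with exponent $\alpha$ takes time $2^{\tO(N^{a\alpha})}$, and an exact algorithm with size exponent $\alpha$ takes time $2^{\tO(N^{b\alpha})}$.
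\end{proof}

Gaps are supplied by Dinur's PCP theorem with nearly linear proof length.

\begin{lemma}[\cite{Din,PY}]\label{pcp}
There is a constant $\gamma\in(0,1)$ such that the following can be computed in polynomial time from a 3-CNF formula $\varphi$ with $N$ clauses.
\begin{enumerate}
\item[(i)] A 3-CNF formula $\psi$ with $\tO(N)$ pairwise distinct clauses. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment violates at least a fraction $\gamma$ of the clauses of $\psi$.
\item[(ii)] A simple graph $G=(V,E)$ without isolated vertices, with $3\le\mu=|E|=\tO(N)$, and an integer $t\le\mu$. If $\varphi$ is satisfiable, some map $V\to\{0,1\}$ leaves at most $t$ edges uncut. Otherwise every such map leaves at least $t+\gamma\mu$ edges uncut.
\end{enumerate}
\end{lemma}

In (i), clauses are made distinct by splitting each in two with a fresh variable. Part (ii) follows from (i) by the usual linear-size reduction to \textsc{Max-Cut}. Replacing every edge by a path of length three then makes the graph simple and preserves the minimum number of uncut edges.

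\subsection{Templates that are not Schaefer}

Creignou and H\'ebrard \cite{CH} showed that for these templates it is already NP-hard to decide whether $k(\cA)=0$. We use the direct-power gadget (compare \cite{Chen14}) and keep track of the size.

\begin{proposition}\label{nonschaefer}
A template that is not Schaefer is $(1,1)$-hard.
\end{proposition}

\begin{proof}
By Post's classification (see \cite{Chen09}), every homomorphism from the direct power $\cB^3$ to $\cB$ is a constant, a projection or a negated projection. All three projections are homomorphisms.

Convert $\varphi$ into an equisatisfiable instance of positive 1-in-3-SAT with $O(N)$ clauses and no unused variables \cite{Sch}. Add two variables $z$ and $s$. For each clause $(u,v,w)$, take a copy of $\cB^3$ and identify its elements $000$, $111$, $100$, $010$, $001$ with $z,s,u,v,w$ respectively.

A 1-in-3 solution extends by projections to a surjective assignment of cost $0$. Conversely, consider an assignment of cost $0$. If $z=s$, it is constant on each copy, hence constant. If $z\ne s$, exactly one variable of each clause agrees with $s$. So we can take $k_0=0$ and $g=1$.
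\end{proof}

\subsection{Templates closed under $\wedge$ or $\vee$}

\begin{proposition}\label{horn}
Let $\cB$ be 0-valid, not easy, and closed under $\wedge$ or $\vee$. Then $\cB$ is $(1,2)$-hard.
\end{proposition}

\begin{proof}
If $\cB$ is also 1-valid, we may exchange $0$ and $1$ and assume that it is closed under $\wedge$.

\emph{An implication.} Some relation $R$ contains tuples $\mathbf a,\mathbf b$ with $\mathbf a\wedge\neg\mathbf b\notin R$. Put $(\mathbf c,\mathbf d)=(\mathbf a\wedge\mathbf b,\mathbf a)$ if $\cB$ is closed under $\wedge$, and $(\mathbf c,\mathbf d)=(\mathbf b,\mathbf a\vee\mathbf b)$ otherwise. Then $\mathbf c\le\mathbf d$ both lie in $R$, and $\mathbf d\wedge\neg\mathbf c\notin R$. Let $I_1,I_2,I_3$ be the sets of positions where $(c_i,d_i)$ is $(0,0)$, $(0,1)$, $(1,1)$ respectively. Then $R[0,u,v]$ is equivalent to $u\to v$, and in particular $I_2$ and $I_3$ are non-empty. If $\cB$ is 1-valid, then $R[u,u,v]$ is also equivalent to $u\to v$. Indeed $[1,1,0]\notin R$, because its meet with $\mathbf d$ is $[0,1,0]$.

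\emph{Hard constraints.} Take $G$ from Lemma~\ref{pcp} and let $M=2\mu+2$. The variables are $V$ and two pools $Z=\{z_1,\dots,z_M\}$ and $S=\{s_1,\dots,s_M\}$. Below, $z\ne z'$ range over $Z$, $s\ne s'$ over $S$, and $v$ over $V$.
\begin{itemize}
\item If $\cB$ is 1-valid, let $\Imp(x,y)=R[x,x,y]$. Add $\Imp(z,z')$, $\Imp(s,s')$, $\Imp(z,v)$ and $\Imp(v,s)$.
\item Otherwise let $\Imp(x,y)=R[z_1,x,y]$, and let $U$ be a relation that is not 1-valid. Add $R[z',z,z']$, $U(z,\dots,z)$, $\Imp(s,s')$ and $\Imp(v,s)$.
\end{itemize}
Call an assignment \emph{proper} if it is $0$ on $Z$ and $1$ on $S$. Proper assignments satisfy all these constraints.

We claim that a surjective assignment violating fewer than $M-1$ of them is proper. A pool that is not constant has at least $M-1$ ordered pairs with values $(1,0)$. In the first case, both pools are therefore constant. If $Z$ were $1$, then $V$ and hence $S$ would be $1$. If $S$ were $0$, then $V$ and hence $Z$ would be $0$. Both contradict surjectivity. In the second case $Z$ is constant, and it is $0$ because of $U$. So $\Imp$ is an implication and $S$ is constant. If $S$ were $0$, all variables would be $0$. This proves the claim.

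\emph{Soft constraints.} The cost function of some relation is not submodular, so it fails to be submodular on some two-dimensional face of the cube. Fill the other positions with $z_1$ and $s_1$ accordingly. We get a constraint on two variables whose cost $f$ under proper assignments satisfies
\[
f(0,1)+f(1,0)<f(0,0)+f(1,1).
\]
For the $i$th edge $uv$ of $G$, apply this constraint to $(u,v)$ and to $(v,u)$. If $f(0,0)=f(1,1)=1$, put $\lambda=2-f(0,1)-f(1,0)\ge1$. Otherwise $f(0,1)=f(1,0)=0$ and exactly one of $f(0,0)$, $f(1,1)$ is $0$. In that case put $\lambda=1$, and for both $x\in\{u,v\}$ add $\Imp(s_i,x)$ if $f(0,0)=0$, and $\Imp(x,z_i)$ if $f(1,1)=0$.

The soft constraints are pairwise distinct. Under a proper assignment, those of an edge cost $2$ in total if the edge is uncut, and $2-\lambda$ if it is cut. Proper assignments thus cost at most $2\mu<M-1$, so every optimal solution is proper. We take $k_0=(2-\lambda)\mu+\lambda t$ and $g=\gamma\mu$, and note that $n=O(\mu)$ and $m=O(\mu^2)$.
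\end{proof}

\subsection{Linear templates}

As in \cite{Upp,FUZ}, hardness here comes from the minimum distance problem. A \emph{weighted system} $\Sigma$ consists of variables with non-negative integer weights and of equations $x+y+w=0$ over $\F_2$, in which variables may coincide. We require that $\Sigma$ has a non-zero solution. Its \emph{size} is the number of variables plus the number of equations plus the total weight. The weight of a solution is the total weight of the variables equal to $1$, and $d(\Sigma)$ is the least weight of a non-zero solution.

\begin{lemma}\label{simulate}
Let $R$ be linear and not flat. Put $a=1+1/r$ if $R$ is a triangle of arity $r$, and $a=1$ otherwise. From a weighted system $\Sigma$ of size $L$ we can compute in polynomial time an instance $\cA$ over $R$ with $n=O(L^a)$, $m=O(L^{a+1})$ and $k(\cA)=d(\Sigma)$. Distinct non-zero solutions of $\Sigma$ give distinct surjective assignments, whose costs are their weights.
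\end{lemma}

\begin{proof}
View the coordinates of $R$ as linear forms on $R$. The distinct non-zero ones are dependent, since $R$ is not flat. Choose a minimal dependent set $\ell_1,\dots,\ell_j$ among them, so that $j\ge3$ and $\ell_1+\dots+\ell_j=0$. Extend $\ell_1,\dots,\ell_{j-1}$ by further coordinates to a basis of the dual of $R$. Let $\mathbf a,\mathbf b\in R$ be the dual basis vectors for $\ell_1$ and $\ell_2$.

Let $I_1,I_2,I_3,I_4$ be the sets of positions where $(a_i,b_i)$ is $(1,0)$, $(0,1)$, $(1,1)$, $(0,0)$ respectively. The positions of $\ell_1,\ell_2,\ell_j$ lie in $I_1,I_2,I_3$, and those of the other basis forms lie in $I_4$. Hence
\[
R[x,y,w,0]\iff x+y+w=0 .
\]
The implication to the right is the dependency, and the converse holds because $x\mathbf a+y\mathbf b\in R$. If $I_4$ is empty, then $\mathbf a,\mathbf b$ span $R$ and $R$ is a triangle. Conversely, $I_4$ is empty for a triangle.

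Let $M=L+2$. Put $c=\lceil M^{1/r}\rceil$ if $R$ is a triangle, and $c=1$ otherwise. The instance has a pool $Z=\{z_1,\dots,z_M\}$ and copies $x^1,\dots,x^c$ of each variable $x$ of $\Sigma$. With $z\ne z'$ ranging over $Z$, its constraints are:
\begin{enumerate}
\item $R[z,z',z',z']$, and also $R[z,z,z,z]$ if $R$ is not 1-valid;
\item $R[x^1,x^i,z,z]$ for each $x$ and $2\le i\le c$;
\item for each equation $x+y+w=0$: if $R$ is a triangle, all $c^r$ ways of filling the positions of $I_1,I_2,I_3$ with copies of $x,y,w$ respectively; otherwise the $M$ constraints $R[x^1,y^1,w^1,z]$;
\item $R[x^1,z_i,z_i,z_i]$ for each $x$ and each $i$ from $1$ to the weight of $x$.
\end{enumerate}
There are $O(Lc)$ variables and $O(L^2c)$ constraints. Given a non-zero solution of $\Sigma$, give each copy the value of its variable and set $Z$ to $0$. This assignment is surjective and violates only constraints of type 4. Its cost is the weight of the solution, so $k(\cA)\le d(\Sigma)\le M-2$.

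Conversely, take a surjective assignment of cost at most $M-2$. By type 1 it is constant on $Z$, and zero there unless $R$ is 1-valid. If $R$ is 1-valid, complementing all values preserves the cost, so again we may assume that $Z$ is $0$. By type 2 all copies of a variable agree, and by type 3 all equations hold. The resulting solution of $\Sigma$ is non-zero by surjectivity, and its weight equals the cost.
\end{proof}

The next lemma follows the plan of \cite{DMS}: find many Reed--Solomon codewords near one point, and map them at random to candidate solutions. To keep the size nearly linear we use a short balanced inner code and accept a relative gap of order $1/\log N$. We need two standard facts about the field $F$ with $Q=2^\nu$ elements.
\begin{itemize}
\item[(F1)] For $0<\eta<1$ there is an efficiently constructible $\F_2$-linear map $C:F\to\F_2^{\ell}$, with $\nu\le\ell\le(\nu/\eta)^{O(1)}$, under which every non-zero element has Hamming weight between $(1-\eta)\ell/2$ and $(1+\eta)\ell/2$ \cite{AGHP}.
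\item[(F2)] A polynomial of degree below $Q$ can be evaluated at all points of $F$, or interpolated from these values, with $\tO(Q)$ additions and multiplications by precomputed constants \cite{GM}. These maps therefore have XOR circuits of size $\tO(Q)$.
\end{itemize}

\begin{lemma}\label{distance}
From $\varphi$ we can compute in randomized polynomial time a weighted system $\Sigma$ of size $\tO(\mu)$ and numbers $k_0$ and $g\ge\gamma\mu/4$, where $\mu$ is as in Lemma~\ref{pcp}. If $\varphi$ is satisfiable, then $d(\Sigma)\le k_0$ with probability at least $1/2$. Otherwise $d(\Sigma)\ge k_0+g$.
\end{lemma}

\begin{proof}
Take $G$ and $t$ from Lemma~\ref{pcp}. Let $Q=2^\nu$ be the least power of two with $Q\ge16\mu$. Apply (F1) with $\eta=\gamma/(64\nu)$, and put
\[
h=\frac Q2,\qquad \delta=\Big\lfloor \frac{Q}{4\nu}\Big\rfloor,\qquad \omega=\Big\lfloor\frac{\ell\delta}{2\mu}\Big\rfloor .
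\]
We have $\delta\ge Q/(8\nu)$ and hence $\ell\delta\ge2\mu$. It follows that
\begin{equation}\label{params}
\ell\delta/4\le\omega\mu\le\ell\delta/2\qquad\text{and}\qquad \eta\ell h\le\gamma\ell\delta/16 .
\end{equation}
Let $k_0=(1+\eta)\ell h+\omega t$ and $g=\gamma\ell\delta/8\ge\gamma\mu/4$.

\emph{Construction.} Call a polynomial over $F$ \emph{split} if it is monic of degree $h$ and has $h$ distinct roots in $F$. Choose uniformly and independently a split polynomial $f_0$, a binary Toeplitz matrix $H$ with $|V|$ rows and $\nu(h-\delta)$ columns, and a vector $u\in\F_2^V$.

We build an XOR circuit. Its inputs are a bit $s$ and the $\nu(h-\delta)$ coefficient bits of a polynomial $p$ of degree less than $h-\delta$. Put
\[
f=sf_0+p\qquad\text{and}\qquad y=Hp+su .
\]
The outputs are the bits of $C(f(\xi))$ for all $\xi\in F$, each with weight $2$, and the bits $y_v+y_w+s$ for all edges $vw$, each with weight $\omega$.

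The entries of $Hp$ are coefficients of the product of a fixed binary polynomial with the binary polynomial formed by the bits of $p$. This product can be computed by evaluation, scaling and interpolation in a field of size $O(\nu Q)$. So by (F2) the whole circuit has size $\tO(Q)$. The system $\Sigma$ has a variable for each input and each gate, and an equation for each gate. A variable receives the total weight of the outputs it carries. The size of $\Sigma$ is $\tO(\mu)$, and its non-zero solutions correspond to the inputs $(s,p)\ne(0,0)$.

\emph{Unsatisfiable case.} If $s=1$, then $f$ has degree $h$, so it is non-zero at $h$ or more points. An edge output is $1$ exactly when $y$ leaves the edge uncut. By \eqref{params}, the weight is at least
\[
(1-\eta)\ell h+\omega(t+\gamma\mu)=k_0+\gamma\omega\mu-2\eta\ell h\ge k_0+g .
\]
If $s=0$, then $f=p\ne0$ is non-zero at more than $h+\delta$ points. Since $t\le\mu$, the weight is at least
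\begin{align*}
(1-\eta)\ell(h+\delta)&=k_0+(1-\eta)\ell\delta-2\eta\ell h-\omega t\\
&\ge k_0+\ell\delta\Big(1-\frac1{64}-\frac18-\frac12\Big)\ge k_0+g .
\end{align*}

\emph{Satisfiable case.} Let $y^*\in\F_2^V$ leave at most $t$ edges uncut. There are $\binom{Q}{Q/2}\ge2^Q/(Q+1)$ split polynomials. Group them by their coefficients in degrees $h-\delta,\dots,h-1$. There are at most $Q^\delta\le2^{Q/4}$ groups. Since $Q\ge64$, the group of $f_0$ has fewer than $2^{Q/2}$ members with probability at most $(Q+1)2^{-Q/4}\le1/4$.

Suppose that it has at least $2^{Q/2}$ members. For each member $f$, the polynomial $p=f-f_0$ has degree less than $h-\delta$. The corresponding vectors $Hp+u$ are uniform and pairwise independent, because a random Toeplitz matrix maps any non-zero vector to a uniform one. By Chebyshev's inequality, they all miss $y^*$ with probability at most $2^{|V|-Q/2}\le2^{-6\mu}\le1/4$. If one of them equals $y^*$, the input $(1,p)$ has weight at most $k_0$, since a split polynomial is non-zero at exactly $h$ points.
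\end{proof}

\begin{proposition}\label{linear}
A template containing a triangle of arity $r$ is $(1+\frac1r,2+\frac1r)$-hard. A template containing a linear relation that is neither flat nor a triangle is $(1,2)$-hard.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{simulate} to the system of Lemma~\ref{distance}. Then $n=\tO(\mu^a)$, $m=\tO(\mu^{a+1})$ and $g=\Omega(\mu)$.
\end{proof}

\section{Approximability for triangular templates}

For a triangle, Lemma~\ref{simulate} spends about $M^{1/r}$ copies of each variable to enforce an equation $M$ times. This section shows that some redundancy of this kind is present in every instance, and that an algorithm can exploit it.

\begin{theorem}\label{algo}
Let $\cB$ be triangular of order $r$. A deterministic algorithm solves \MS$(\cB)$ in time bounded both by $2^{O(n^{r/(r+1)})}$ and by $2^{O(|\cA|^{r/(2r+1)})}$. If $k(\cA)\ge1$, it also lists all assignments of cost at most $2k(\cA)$.
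\end{theorem}

Assignments are vectors in $\F_2^A$. For each constraint, fix at most $\rho$ linear forms whose common zeros are the assignments that satisfy it. We call them its \emph{checks}. Checks of different constraints count as different, even if they are equal as forms.

Let $W$ be a subspace of $\F_2^A$. Each variable defines a linear form on $W$, and we call the variable \emph{fixed} if this form is zero. The other variables are divided into \emph{classes} according to their forms. For a class $X$, let $\ell_X$ be its form, and let $W_X\subset W$ be the kernel of $\ell_X$. A check is \emph{live} if it does not vanish on all of $W$. A constraint is \emph{live} if it has a live check, and \emph{dead} otherwise.

Given an integer $k\ge1$, put $c=k^{1/r}$. A fixed variable has potential $3c$, and a variable in a class $X$ has potential $\min\{|X|,2c\}$. Let $\Phi(W)$ be the sum of all potentials, so that $0\le\Phi(W)\le3cn$. When $W$ shrinks, classes can only merge or become fixed, so no variable loses potential.

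\begin{lemma}\label{key}
Suppose that $k=k(\cA)\ge1$ and $d=\dim W\ge2$. Then one of the following holds:
\begin{enumerate}
\item[(a)] some class $X$ satisfies $\Phi(W_X)\ge\Phi(W)+c^2/(6\tau)$;
\item[(b)] at least $kd/(2\rho)$ checks are live.
\end{enumerate}
\end{lemma}

\begin{proof}
If a class $X$ has at least $c$ variables, each of them gains at least $c$ in $W_X$, and (a) holds. So assume that all classes have fewer than $c$ variables.

There are at least $d\ge2$ classes. The indicator vector $\mathbf 1_X$ of a class is therefore surjective, and violates at least $k$ constraints. Each of these has a variable in $X$, because $\cB$ is 0-valid. Suppose that every $\mathbf 1_X$ violates at least $k/2$ live constraints. A constraint meets at most $\rho$ classes, so at least $kd/(2\rho)$ constraints are live, and (b) holds.

Otherwise some $\mathbf 1_X$ violates at least $k/2$ dead constraints. None of them is flat. Indeed, if an equation $u=0$ or $u=v$ between variables holds on $W$, then it also holds for $\mathbf 1_X$.

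Consider a dead triangle constraint violated by $\mathbf 1_X$. In each of its three blocks all variables have the same form on $W$, and the three forms sum to zero. Since $\mathbf 1_X$ violates the constraint, an odd number of these forms equal $\ell_X$. That number is not three, as $\ell_X\ne0$. The two other forms differ from $\ell_X$ and sum to $\ell_X$, so they are non-zero and distinct. Hence the blocks lie in $X$, $Y$ and $Y'$, in some order, for classes $Y,Y'$ with $\ell_Y+\ell_{Y'}=\ell_X$.

The pairs $\{Y,Y'\}$ with $\ell_Y+\ell_{Y'}=\ell_X$ are pairwise disjoint. Since constraints cannot be repeated, each pair accounts for at most $6\tau|Y||Y'|c^{r-2}$ of our constraints: we choose the relation, the order of the three classes, and a variable for each of at most $r$ positions. Therefore
\[
\sum_{\{Y,Y'\}}|Y||Y'|\ \ge\ \frac{k}{12\tau c^{r-2}}\ =\ \frac{c^2}{12\tau}.
\]
In $W_X$ each union $Y\cup Y'$ is a class, of size less than $2c$. Its variables gain $2|Y||Y'|$ in total. This gives (a).
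\end{proof}

Alternative (b) plays the role of the degree bound in the contraction algorithm for minimum cuts \cite{KS}, which was carried over to linear codes in \cite{KPS}. To avoid random choices we pack sets of checks greedily, as Thorup \cite{Tho} does with trees.

\medskip
\noindent\begin{minipage}{\textwidth}
\begin{tabbing}
\quad\=99\quad\=\quad\=\quad\=\quad\=\kill
\textsc{Pack}$(\cA,k)$\\
\>1\>give every check the weight $1$\\
\>2\>\textbf{for} $j=1,\dots,k$\\
\>3\>\>$W\leftarrow\F_2^A$; \ $T_j\leftarrow\emptyset$\\
\>4\>\>\textbf{while} $\dim W\ge2$\\
\>5\>\>\>\textbf{if} (a) holds for some class $X$ \textbf{then} $W\leftarrow W_X$\\
\>6\>\>\>\textbf{else if} (b) holds \textbf{then}\\
\>7\>\>\>\>add to $T_j$ a live check $\chi$ of least weight; \ $W\leftarrow W\cap\ker\chi$\\
\>8\>\>\>\textbf{else abort}\\
\>9\>\>double the weight of every check in $T_j$\\
\>10\>\textbf{return} $T_1,\dots,T_k$
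\end{tabbing}
\end{minipage}
\medskip

\begin{lemma}\label{pack}
If $k=k(\cA)\ge1$, the procedure does not abort. Whenever it does not abort, each $T_j$ is linearly independent, $|T_j|\ge n-1-18\tau n/c$, and each check lies in at most $\Lambda=\log_2(\rho mn^{2\rho})=O(\log n)$ of the sets $T_j$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{key}. Each pass through the inner loop lowers $\dim W$ by one, so there are $n-1$ passes for each $j$. Since $\Phi\le3cn$, at most $18\tau n/c$ of them use line 5. The others add a check to $T_j$. This check does not vanish on $W$, while all earlier members of $T_j$ do, so $T_j$ is independent.

Let $w$ be the total weight of all checks at the start of round $j$. By (b), a check chosen when $\dim W=d$ has weight at most $2\rho w/(kd)$. Summing over $2\le d\le n$ shows that $T_j$ has weight at most $2\rho w\ln n/k$. The total weight at the end is thus at most
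\[
\rho m\Big(1+\frac{2\rho\ln n}{k}\Big)^k\le\rho mn^{2\rho}.
\]
A check that lies in $i$ of the sets has final weight $2^i$, so $i\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{algo}]
Gaussian elimination finds a surjective assignment of cost $0$ if there is one. So assume that $k(\cA)\ge1$. The common zeros of all checks are then constant assignments, and the checks span a space of dimension at least $n-1$.

Run \textsc{Pack} for every integer $k$ with $1\le k\le\rho m/n$. Extend each returned set $T_j$ to a basis $T_j\cup T_j'$ of the dual of $\F_2^A$, using checks and at most one other form. Then
\[
|T_j'|\le D+1,\qquad\text{where } D=\lfloor18\tau nk^{-1/r}\rfloor .
\]
An assignment is determined by the values of these basis forms. Enumerate the assignments on which at most $2\rho\Lambda$ forms of $T_j$ and at most $2\rho k+1$ forms of $T'_j$ are non-zero, and compute their costs.

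By Proposition~\ref{scheme}, the value $k=k(\cA)$ is among those tried. An assignment of cost at most $2k$ makes at most $2\rho k$ checks non-zero. Each of them lies in at most $\Lambda$ of the $k$ sets, so some $T_j$ contains at most $2\rho\Lambda$ of them. The assignment is therefore enumerated. In particular, all optimal solutions are found.

For each $k$ and $j$, we enumerate at most $n^{O(\log n)}\cdot2\binom{D}{\le2\rho k+1}$ assignments. By Lemma~\ref{binom}, for any fixed $\theta\in(0,1)$,
\[
\ln\binom{D}{\le2\rho k+1}=O\big(n^\theta k^{\,1-\theta(r+1)/r}\big).
\]
With $\theta=r/(r+1)$ this is $O(n^{r/(r+1)})$. Since $n\le\rho m/k$, the bound is also $O(m^\theta k^{\,1-\theta(2r+1)/r})$, which for $\theta=r/(2r+1)$ is $O(m^{r/(2r+1)})$. The factor $n^{O(\log n)}$ and all polynomial factors are absorbed in both claimed running times.
\end{proof}

For the listing problem, the exponent $r/(r+1)$ is optimal without any assumption. By contrast, a connected graph has only polynomially many cuts within a factor two of the minimum \cite{KS}.

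\begin{corollary}
Let $\cB$ be triangular of order $r$. An instance with $k(\cA)\ge1$ has at most $2^{O(n^{r/(r+1)})}$ assignments of cost at most $2k(\cA)$. There are arbitrarily large such instances with at least $2^{n^{r/(r+1)}/(\log n)^{O(1)}}$ of them.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{algo}. For the lower bound, use (F1) with $\eta=1/5$. Take the XOR circuit that maps a polynomial $p$ of degree below $Q/4$ to the bits of all $C(p(\xi))$, each with weight $2$. It gives a weighted system of size $\tO(Q)$ with $Q^{Q/4}-1$ non-zero solutions. Their weights all lie between $\frac35\ell Q$ and $\frac65\ell Q$. Lemma~\ref{simulate} turns this system into an instance with $n=\tO(Q^{1+1/r})$.
\end{proof}

\section{Classification of the exponents}

We now combine the bounds for templates with a PTAS. Then we show that precision can be just as expensive for an APX-hard template.

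\subsection{Templates with a PTAS}

\begin{theorem}\label{main}
Let $\cB$ be a Boolean template that is easy or 0-valid. Take $\alpha$ and $\beta$ from the first row that applies:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
$\cB$ & $\alpha$ & $\beta$\\ \hline
easy & $0$ & $0$\\
triangular of order $r$ & $r/(r+1)$ & $r/(2r+1)$\\
Schaefer & $1$ & $1/2$\\
not Schaefer & $1$ & $1$
\end{tabular}
\end{center}
Then
\[
\kappa\alpha\le\eapx(\cB)\le\evar(\cB)\le\alpha\qquad\text{and}\qquad\kappa\beta\le\esize(\cB)\le\beta,
\]
and the upper bounds are achieved by deterministic algorithms. In particular, if $\kappa=1$, then $\eapx(\cB)=\evar(\cB)=\alpha$ and $\esize(\cB)=\beta$.
\end{theorem}

\begin{proof}
Easy templates are solvable in polynomial time. In the other rows, the upper bounds follow from Theorem~\ref{algo}, Proposition~\ref{sqrt} and exhaustive search, together with Proposition~\ref{scheme}.

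For the lower bounds we apply Lemma~\ref{transfer}. Proposition~\ref{linear} covers the second row and Proposition~\ref{nonschaefer} the fourth. Consider the third row. A 0-valid template closed under majority is closed under $x\wedge y=\mathrm{maj}(x,y,0)$. So either Proposition~\ref{horn} applies, or $\cB$ is closed under $x+y+z$ and all its relations are linear. In the latter case they are not all flat, because flat relations are closed under $x\wedge\neg y$. As $\cB$ is not triangular, some relation is neither flat nor a triangle, and Proposition~\ref{linear} applies.
\end{proof}

\begin{corollary}
Assume $\kappa=1$. Over all Boolean templates for which \MS$(\cB)$ has a PTAS, the sets of values of $\eapx$ and of $\esize$ are respectively
\[
\{0,1\}\cup\Big\{\frac r{r+1}:r\ge3\Big\}\qquad\text{and}\qquad\Big\{0,\frac12,1\Big\}\cup\Big\{\frac r{2r+1}:r\ge3\Big\}.
\]
\end{corollary}

\begin{proof}
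The assumption implies P$\ne$NP, so such a problem is not APX-hard. Theorem~\ref{main} therefore applies, after exchanging $0$ and $1$ if necessary. The equality relation and Examples~\ref{ex1}--\ref{ex3} realize all the values.
\end{proof}

\begin{remark}
Suppose that constraints may be repeated, and that $m$ counts repetitions. Then Theorem~\ref{main} holds with its second row deleted. Indeed, Sections~3 and~4 remain valid. Moreover, in Lemma~\ref{simulate} we can now take $c=1$ for a triangle and repeat each constraint of type 3 exactly $M$ times. This makes triangular templates $(1,2)$-hard.
\end{remark}

\subsection{A template with threshold one half}

The \emph{approximation threshold} of \MC$(\cB)$ is the supremum of the ratios achievable in polynomial time. Bach and Zhou \cite[Open Problem 1]{BZ} asked whether this ratio can be achieved for \MS$(\cB)$. Their NP-hard template with a PTAS gives a negative answer when the threshold is $1$. The answer is also negative below $1$, even if the threshold is attained for \MC$(\cB)$.

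\begin{theorem}
There is a Boolean template $\cB$ with the following properties.
\begin{enumerate}
\item \MC$(\cB)$ has a polynomial-time $\frac12$-approximation algorithm, and every larger ratio is NP-hard.
\item It is NP-hard to find a $\frac12$-approximate solution for \MS$(\cB)$.
\item If $(\frac12-\epsilon)$-approximate solutions for \MS$(\cB)$ can be found in time $2^{O(\epsilon^{-\alpha})}|\cA|^{O(1)}$, with $\epsilon$ part of the input, then $\alpha\ge\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $j$ with $(1-\gamma)^j\le1/4$. For every $P\subseteq\{0,1\}^{3j}$ and $b\in\{0,1\}$, let $\cB$ have the $(3j+2)$-ary relation
\[
R_{P,b}=\{(b,\dots,b)\}\cup\big(\{(0,1)\}\times P\big).
\]
Every constraint is satisfied by one of the two constant assignments. The better of them is thus $\frac12$-approximate for \MC$(\cB)$.

Take $\psi$ from Lemma~\ref{pcp}, with $N'\ge2$ clauses and no unused variables. Write each clause with three literals, repeating one if necessary, and add two variables $z$ and $s$. For each sequence of $j$ clauses, let $\mathbf v$ be its sequence of $3j$ variable occurrences. Let $P$ be the set of ways of giving values to these occurrences that make all $j$ clauses true. Add the constraints $R_{P,0}(z,s,\mathbf v)$ and $R_{P,1}(z,s,\mathbf v)$. Since $P$ determines the signs of the literals, we get $m=2(N')^j$ distinct constraints.

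If $\psi$ is satisfiable, then a satisfying assignment together with $(z,s)=(0,1)$ is surjective and satisfies all $m$ constraints. Suppose that $\psi$ is unsatisfiable. With $(z,s)=(0,1)$, at most $m/4$ constraints hold. With $(z,s)=(1,0)$, none holds. With $z=s=b$, a constraint holds only if its relation is some $R_{P,b}$ and all its variables equal $b$, so at most $m/2$ hold. If such an assignment is surjective, some clause has a variable different from $b$, and this clause comes first in a fraction $1/N'$ of the sequences.

In the unsatisfiable case, then, every assignment satisfies at most $m/2$ constraints, and every surjective one at most $(\frac12-\frac1{2N'})m$. This proves the first two claims. For the third, take $\epsilon=1/(4N')$ and recall that $N'=\tO(N)$.
\end{proof}

\section{Further research}

All our algorithms are deterministic, and so are all our reductions except the one in Lemma~\ref{distance}.

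\begin{open}
Can Lemma~\ref{distance} be derandomized while keeping the size nearly linear?
\end{open}

The surjective problems behind Theorem~\ref{main} have a PTAS. For APX-hard templates we only have the single example of Section~6.2.

\begin{open}
For which APX-hard Boolean templates is the approximation threshold attained by a polynomial-time algorithm for \MS$(\cB)$? For the others, how much time is needed to come within $\epsilon$ of it?
\end{open}

Finally, the proof of Lemma~\ref{key} uses the fact that changing the values on one class produces a feasible solution. This fails when three or more values must all be used.

\begin{open}
Which values does $\eapx$ take on larger domains? In particular, what is its value for the equation $x+y=z$ over $\F_3$?
\end{open}

\end{document}
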